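\documentclass[a4paper]{llncs}

\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\F}{\mathbb{F}_2}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Hamming Universality by Repetition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of a theorem of D'Oliveira and Firer: up to decoding equivalence, every semimetric on a finite set embeds isometrically into a Hamming cube, and every translation invariant semimetric on $\F^n$ does so linearly. The embedding is written down directly, by repeating blocks that each single out one vector or one pair of points. For $n$ arbitrary points it uses at most $n^5$ coordinates.

We also include a short proof of the known criterion for a finite square channel to be metrizable.
\end{abstract}

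keywords: Coding Theory; Decoding Equivalence; Hypercube Embeddings; Matched Metrics.

\section{Introduction}

On a binary symmetric channel with crossover probability strictly between $0$ and $1/2$, the most likely codewords are the nearest ones in the Hamming metric. A channel whose maximum likelihood decoder is described in this way by some metric is called metrizable.\footnote{The subject goes back to Massey \cite{massey}. S\'eguin \cite{seguin} treated additive metrics, Firer and Walker \cite{fw} the Z-channel, and Qureshi \cite{qureshi} the binary asymmetric channels.} D'Oliveira and Firer \cite{df} proved that the Hamming metric is universal for such channels: every semimetric on a finite set decodes exactly like some subset of a Hamming cube. For a translation invariant semimetric on $\F^n$, the embedding can be taken to be linear.

Their proof takes as unknowns the sizes of the $2^n-1$ cells of a Venn diagram. Inclusion--exclusion formulas give an invertible linear system for these sizes. Its solution may be fractional or negative, so it is scaled and shifted, and a binomial identity shows that the shift does not affect the decoder. The inversion can also be done with a Hadamard matrix,\footnote{The case $n=3$ is displayed in \cite[Section 6]{df}.} but one must still solve the system and then repair the solution.

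We remove both steps. For each nonzero vector there is a block of coordinates in which that vector is heavier than the other nonzero vectors, while these all weigh the same. Repeating each block according to the rank of its vector puts the weights in the required order. The verification only counts the solutions of one or two linear equations over $\F$. For an arbitrary finite semimetric the blocks are made of unit vectors, and even this count is unnecessary.

The ingredients are classical. Our linear blocks are first order Reed--Muller codes. The weight formula of Lemma \ref{lem:weights} is a binary instance of the duality between codes and projective multisets studied by Brouwer and van Eupen \cite{bve} and by Dodunekov and Simonis \cite{ds}, and we do not claim it as new. The nonlinear blocks are a variant of the representation of a graph by intersecting sets, with one shared element for each edge \cite{marczewski}. Our contribution is the direct proof of universality that these blocks provide.

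The plan of the paper is as follows.

Section \ref{sec:def} fixes the terminology.

Section \ref{sec:match} deals with the other question of \cite{df}, that of deciding whether a channel is metrizable. The embedding proofs do not use it.

Section \ref{sec:blocks} introduces the linear blocks.

Section \ref{sec:emb} proves the two embedding theorems, which are Theorems 2 and 3 of \cite{df}.

\section{Distances and Decoding Equivalence}\label{sec:def}

Throughout, $X$ is a finite nonempty set and $[n]=\{1,\dots,n\}$. A \emph{distance} on $X$ is a symmetric function $d:X\times X\to\mathbb{R}_{\ge0}$ that vanishes on the diagonal. It is a \emph{semimetric} if it vanishes nowhere else, and a \emph{metric} if moreover the triangle inequality holds. A distance on $\F^n$ is \emph{translation invariant} if $d(x,y)=\omega(x-y)$ for some function $\omega$, called its \emph{weight}. The \emph{Hamming cube} $H^N$ is $\F^N$ with the Hamming metric $d_H$ and weight $\omega_H$. We write $e_i$ for the $i$th unit vector and $a\cdot x=\sum_i a_ix_i\in\F$.

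\begin{definition}[\cite{df}]
Distances $d$ and $d'$ on $X$ are \emph{decoding equivalent}, written $d\sim d'$, if
\[ \argmin_{c\in C} d(c,x)=\argmin_{c\in C} d'(c,x) \]
for every nonempty code $C\subseteq X$ and every $x\in X$.
\end{definition}

For a map $f:X\to H^N$, put $d_f(x,y)=d_H(f(x),f(y))$.

\begin{definition}
The map $f$ is an \emph{order embedding} of a semimetric $d$ if, for all $x,y,z,w\in X$,
\[ d(x,y)\le d(z,w)\iff d_f(x,y)\le d_f(z,w). \]
\end{definition}

An order embedding is injective (take $z=w$), so it embeds $(X,d_f)$ isometrically into $H^N$. It also gives $d\sim d_f$, because a set of minimizers is determined by comparisons. Thus it is enough to construct order embeddings.

\section{Matching a Distance to a Channel}\label{sec:match}

A (square) \emph{channel} on $[n]$ gives the probability $P(j|i)$ of receiving $j\in[n]$ when $i\in[n]$ is sent. A distance $d$ is \emph{matched} to it if $\argmin_{c\in C}d(c,j)=\argmax_{c\in C}P(j|c)$ for every nonempty code $C$ and every $j$. This holds exactly when
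\begin{equation}\label{eq:match}
P(j|i)\ge P(j|k)\iff d(i,j)\le d(k,j)\qquad\text{for all }i,j,k.
\end{equation}
Indeed, (\ref{eq:match}) is clearly sufficient, and the codes $\{i,k\}$ show that it is necessary.

Let $G$ be the directed graph whose vertices are the sets $ij=\{i,j\}$, with $i=j$ allowed. Draw an arc $ij\to kj$ whenever $P(j|i)\ge P(j|k)$, and call it \emph{strict} if the inequality is strict. Also draw an arc from each $jj$ to every vertex. For metrics, the following criterion is a form of \cite[Theorem 1]{qureshi}, where it is proved with colored posets.

\begin{proposition}
A channel on $[n]$ has a matched distance if and only if no strict arc of $G$ lies on a directed cycle. It has a matched metric if and only if, in addition, $P(j|j)>P(j|i)$ for all $i\neq j$. In each case $O(n^3)$ operations suffice to construct one or to find a violation of the condition.
\end{proposition}

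\begin{proof}
A matched distance is nondecreasing along all arcs and increases along strict ones, so no cycle contains a strict arc.

Conversely, assume that no cycle contains a strict arc. Number the strongly connected components of $G$ by $0,1,2,\dots$ so that no arc leads to a smaller number, and let $d(i,j)$ be the number of the component of $ij$. Since $jj$ has an arc to every vertex, $d(j,j)=0$. A strict arc joins different components, so $d$ increases along it. This gives (\ref{eq:match}).

By (\ref{eq:match}) with $k=j$, a matched distance is a semimetric exactly when $P(j|j)>P(j|i)$ for all $i\ne j$. In that case, adding $\max d$ to every off-diagonal value preserves (\ref{eq:match}) and yields a metric.\footnote{This is the squeezing argument of \cite{fw}.}

Finally, $G$ has $O(n^3)$ arcs. Depth-first search finds the components of a directed graph, with such a numbering, in linear time \cite{tarjan}. If a strict arc lies inside a component, one more search finds a cycle through it. \qed
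\end{proof}

\section{Repeating Blocks}\label{sec:blocks}

The linear embedding comes from the following count.

\begin{lemma}\label{lem:weights}
For each nonzero $v\in\F^n$ let $r_v$ be a positive integer, and let $R=\sum_{v\neq0} r_v$. There is a linear map $f:\F^n\to H^{2^{n-1}R}$ such that
\[ \omega_H(f(x))=2^{n-2}(R+r_x)\qquad\text{for all }x\ne0. \]
\end{lemma}

\begin{proof}
For $v\ne0$ consider the block of $2^{n-1}$ bits
\[ g_v(x)=(a\cdot x)_{a\in\F^n,\ a\cdot v=1}, \]
which is linear in $x$. Its weight is the number of solutions $a$ of $a\cdot v=a\cdot x=1$. This is $2^{n-1}$ if $x=v$. It is $2^{n-2}$ for every other $x\neq0$, since distinct nonzero vectors over $\F$ are linearly independent. Let $f(x)$ consist of $r_v$ copies of $g_v(x)$ for each $v\ne0$. For $x\neq0$, each of the $R$ blocks contributes $2^{n-2}$ to the weight, and each of the $r_x$ copies of $g_x(x)$ contributes a further $2^{n-2}$. \qed
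\end{proof}

The lemma also yields the theorem on set patterns \cite[Theorem 1]{df}, although we shall not need it.

\begin{corollary}
For each nonempty $I\subseteq[n]$ let $c_I\ge0$ be rational. There are positive integers $m,k$ and finite sets $A_1,\dots,A_n$ whose symmetric differences satisfy $|\triangle_{i\in I}A_i|=mc_I+k$ for every such $I$.
\end{corollary}

\begin{proof}
Let $D\geq1$ be a common denominator of the $c_I$. Apply Lemma \ref{lem:weights} with $r_v=2(Dc_{\supp v}+1)$, where $\supp v=\{i:v_i=1\}$, and put $A_i=\supp f(e_i)$. Then $\triangle_{i\in I}A_i=\supp f(\sum_{i\in I}e_i)$, so $m=2^{n-1}D$ and $k=2^{n-1}(R/2+1)$ will do. \qed
\end{proof}

\section{Embedding Semimetrics into the Hamming Cube}\label{sec:emb}

We begin with the translation invariant case.

\begin{theorem}\label{thm:linear}
Every translation invariant semimetric $d$ on $\F^n$ has a linear order embedding $f$ into a Hamming cube. In particular, $d$ is decoding equivalent to the translation invariant metric $d_f$, which $f$ embeds linearly and isometrically.
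\end{theorem}

\begin{proof}
Let $\omega$ be the weight of $d$. For $v\ne0$ put
\[ r_v=|\{u\in\F^n:\omega(u)<\omega(v)\}|. \]
Then $r_v\ge1$, because $u=0$ is counted, and $r_x\le r_y$ if and only if $\omega(x)\le\omega(y)$. The map $f$ of Lemma \ref{lem:weights} has $f(0)=0$ and $\omega_H(f(x))=2^{n-2}(R+r_x)>0$ for $x\ne0$. Hence, for all $x,y\in\F^n$,
\[ \omega(x)\le\omega(y)\iff\omega_H(f(x))\le\omega_H(f(y)). \]
Since $d(x,y)=\omega(x-y)$ and $d_f(x,y)=\omega_H(f(x-y))$, the map $f$ is an order embedding. \qed
\end{proof}

In \cite{df} the general case is reduced to Theorem \ref{thm:linear} by placing the points at $e_1,\dots,e_n\in\F^n$. A direct argument is as short and keeps the dimension polynomial. This time each block shortens one distance, so we rank the distances from the top.

\begin{theorem}\label{thm:general}
Every semimetric $d$ on $[n]$ has an order embedding $f$ into $H^N$ for some $N\le n^5$. In particular, $d$ is decoding equivalent to the metric $d_f$, which $f$ embeds isometrically.
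\end{theorem}

\begin{proof}
For $n\le2$ take $f(x)=e_x$. Let $n\ge3$, and regard $d$ as a function on the two-element subsets of $[n]$, which we call pairs. For a pair $p=\{i,j\}$ with $i<j$, define $g_p:[n]\to H^n$ by
\[ g_p(j)=e_i,\qquad g_p(x)=e_x\quad\text{for }x\ne j. \]
For $x\ne y$, the distance $d_H(g_p(x),g_p(y))$ is $0$ if $\{x,y\}=p$ and $2$ otherwise.

Let $s_p\ge1$ be the number of pairs $q$ with $d(q)\ge d(p)$, and let $S=\sum_p s_p$. Let $f(x)$ consist of $s_p$ copies of $g_p(x)$ for each pair $p$. Then
\[ d_f(x,y)=2\,(S-s_{\{x,y\}})\qquad\text{for }x\ne y, \]
which is positive because there is more than one pair. Since $d(p)\le d(q)$ if and only if $s_p\ge s_q$, the map $f$ is an order embedding. Its length is $N=nS\le n\binom n2^2\le n^5$. \qed
\end{proof}

We finish by carrying out the construction of Theorem \ref{thm:linear} in a small case.

\begin{example}
On $\F^2$ let $\omega(10)=1$, $\omega(01)=2$ and $\omega(11)=5$, so that the triangle inequality fails. The blocks are
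\[ g_{10}(x)=(x_1,\,x_1+x_2),\qquad g_{01}(x)=(x_2,\,x_1+x_2),\qquad g_{11}(x)=(x_1,\,x_2), \]
and they are used once, twice and three times, respectively:
\[
\begin{array}{c|c|c|c|c}
\ x\ & \ g_{10}\ & g_{01} & g_{11} & \ \omega_H(f(x))\\ \hline
10 & 11 & \ 01\ 01\ & \ 10\ 10\ 10\ & 7\\
01 & 01 & 11\ 11 & 01\ 01\ 01 & 8\\
11 & 10 & 10\ 10 & 11\ 11\ 11 & 9
\end{array}
\]
The weights $0<1<2<5$ have become $0<7<8<9$, so every code is decoded as before.
\end{example}

\section{Future Work}

We have made no attempt to minimize the dimension. Two questions arise:
\begin{itemize}
\item How far can the bound $n^5$ of Theorem \ref{thm:general} be lowered by letting one block merge several pairs?
\item Can blocks that single out several vectors at once improve the bounds of \cite{df2} on the minimum dimension in the translation invariant case?
\end{itemize}

\end{document}
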